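# Gradient Tracking with Partial Strong Convexity: A Sharp 4/3 Law on Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unified gradient tracking (UGT) contains DIGing, EXTRA and NIDS, and it converges linearly without strong convexity of the local functions. Its extra parameter has been observed to give large speed-ups, in experiments where every local function is strongly convex. We ask how much of this gain survives when only a fixed fraction of the agents have strongly convex functions. On the $N\times N$ periodic grid with condition number $\kappa$, the best tuning needs $\Theta(\kappa+\kappa^{1/3}N^{4/3})$ iterations per digit for the worst placement of these agents. Unmodified EXTRA and NIDS attain this bound for every placement, whereas the earlier bounds known to us are at least of order $N^2$. If the strongly convex agents form a cross, the count drops to $\Theta(\kappa+\kappa^{1/2}N)$.

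## I. Introduction

Let $n$ agents on a connected undirected graph cooperate to solve

$$\min_{x\in\mathbb R^m}\ F(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{P1}$$

where $f_i$ is smooth and private to agent $i$. Li and Su [1] showed that DIGing [2], EXTRA [3], Exact diffusion [4] and NIDS [5] belong to one family, UGT. It consists of gradient tracking plus a *modified term* with weight $\beta$. Their theorems need only $F$ to be strongly convex. Their experiments show that tuning $\beta$ helps greatly on poorly connected graphs, but there every $f_i$ is strongly convex. This raises a question: *how much can the modified term accelerate when the curvature is held by only some of the agents?*

Let $\delta$ be the spectral gap. If all $f_i$ are strongly convex, the standard bound for EXTRA and NIDS is $O(\kappa+\delta^{-1})$ iterations per digit [5]–[7]. Linear convergence is known under weaker assumptions [1], [3], [4], [8], with no better dependence on $\delta$. Exact worst-case analyses exist for DIGing [9] and, numerically, for EXTRA with two classes of agents [10]. They describe the graph through its spectrum and so do not see where the curvature is located. The order $\delta^{-1/2}$ is known for ADMM on a consensus quadratic [11] and for methods with momentum and inner communication loops [12], [13].

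Borrowing a term from [14], we call an agent *informed* if its function is strongly convex. The paper makes three contributions.

1. On any graph, we bound the rate of EXTRA and NIDS in terms of how well the informed agents observe narrow bands of low graph frequencies. The functions need not be quadratic.
2. On the periodic grid, where $\delta\asymp N^{-2}$, every informed set of positive density gives $O(\kappa+\kappa^{1/3}\delta^{-2/3})$. A matching lower bound holds for both variants of UGT, for every step-size and every $\beta$.
3. We show that placement matters more than number. For large $N$, a cross containing 2% of the agents gives a better order than a set containing 99% that leaves one straight corridor uninformed.

*Notations:* We write $\mathbf x=(x_1,\dots,x_n)$, $f(\mathbf x)=\sum_if_i(x_i)$ and $\mathbf x^*=\mathbf 1\otimes x^*$, where $x^*$ solves (P1). Matrices of size $n$ act blockwise, $\|v\|_S^2=\sum_{i\in S}\|v_i\|^2$, $\langle u,v\rangle=u^*v$ and $\mathrm j=\sqrt{-1}$. The periodic grid is $\mathbb Z_N^d$ with $N\ge3$, its Laplacian is $\mathcal L$, and $\mathbb T=\mathbb R/\mathbb Z$. Implicit constants depend only on $d$ and on the fractions $p,\varepsilon$ introduced below.

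## II. Unified Gradient Tracking as a Damped Wave

**Table I.** Best number of iterations per digit of UGT on $\mathbb Z_N^2$, with convex local functions.

| Setting | Order | Proved in |
|---|---|---|
| Informed set contains a cross | $\Theta(\kappa+\kappa^{1/2}N)$ | Theorem 4 |
| Worst informed set of density $p\in(0,1)$ | $\Theta(\kappa+\kappa^{1/3}N^{4/3})$ | Theorems 2, 3 |
| Only $F$ strongly convex | $\Omega(N^2)$ | Example 1 |
| $\beta=0$, even with all agents informed | $\Omega(\kappa^{1/2}N^2)$ | Lemma 6 |

Let $\partial$ be the forward difference in $k$, and let $\mathbf g^0=\alpha\nabla f(\mathbf x^0)$. The combine-then-adapt variant of [1], CTA-UGT, is

$$\mathbf x^{k+1}=W_1\mathbf x^k-\mathbf g^k,\qquad \mathbf g^{k+1}=W_2\mathbf g^k+\beta(I-W_2)W_1\mathbf x^k+\alpha\,\partial\nabla f(\mathbf x^k).$$

The adapt-then-combine variant, ATC-UGT, is

$$\mathbf x^{k+1}=W_1(\mathbf x^k-\mathbf g^k),\qquad \mathbf g^{k+1}=W_2\mathbf g^k+\beta(I-W_2)\mathbf x^k+\alpha\,\partial\nabla f(\mathbf x^k).$$

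With $\beta=1$ and $W_1=W_2$, they become EXTRA and NIDS (Exact diffusion), respectively.

On $\mathbb Z_N^d$, a *tuning* consists of a variant, numbers $\alpha>0$ and $\beta\ge0$, and Laplacian weights

$$W_1=I-c_1\mathcal L,\qquad W_2=I-c_2\mathcal L,\qquad 0<c_1,c_2\le\frac1{2d+1}.$$

The last bound says that an agent gives itself at least as much weight as it gives any one neighbor. Put

$$\nu=c_1+c_2,\qquad b=\sqrt{\beta c_2},\qquad G(\lambda)=b^2\lambda(1-c_1\lambda)+c_1c_2\lambda^2.$$

Let $M(\lambda)=1$ for CTA and $M(\lambda)=1-c_1\lambda$ for ATC. Eliminating $\mathbf g^k$ gives

$$\partial^2\mathbf x^k+G(\mathcal L)\mathbf x^k+\nu\mathcal L\,\partial\mathbf x^k+\alpha M(\mathcal L)\,\partial\nabla f(\mathbf x^k)=0.\tag{1}$$

This is a discrete wave equation. The modified term supplies the wave speed $b$, mixing supplies a viscosity $\nu$, and the local curvature acts as friction.

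*Remark 1.* The exponent $4/3$ can be guessed as follows. Viscosity removes a wave with Laplacian eigenvalue $\ell$ in about $1/\ell$ steps. If the wave runs along a frictionless corridor of width about $N$, it reaches the sides by diffraction after about $N^2\sqrt\ell$ steps. The two times agree at $\ell=N^{-4/3}$.

*Remark 2.* Several ideas come from the theory of damped waves. Undamped rays obstruct uniform decay [15], and on tori they give polynomial decay [16]. The passage from observability to decay follows [17], the Fourier transform in time follows [18], and the use of spectral windows follows [19]. Here these ideas are applied to a nonlinear iteration with tunable damping, and the bounds are uniform in the placement and sharp in both $N$ and $\kappa$.

## III. Convergence Analysis

**Assumption 1.** Every $f_i$ is convex and $L$-smooth, and $f_i$ is $\mu$-strongly convex for $i$ in a nonempty set $S$. We put $\kappa=L/\mu$.

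**Assumption 2.** $\beta=1$ and $W_1=W_2=W$, where $W\succeq\frac12I$ is symmetric, doubly stochastic and irreducible.

Let $A=I-W$, and let $\delta$ be its smallest positive eigenvalue. For positive $\Lambda,\gamma,\theta$, call $S$ *$(\Lambda,\gamma,\theta)$-observing* if

$$\|v\|_S^2\ge\theta\|v\|^2$$

whenever $v\in\mathbb C^n$ is a combination of eigenvectors of $A^{1/2}$ whose eigenvalues lie in a subinterval of $[0,\sqrt\Lambda]$ of length at most $\gamma$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $S$ be $(\Lambda,\gamma,\theta)$-observing with $\gamma\le\sqrt\delta$, and let $0<\alpha\le1/(3L)$. Then both variants satisfy*

$$\|\mathbf x^k-\mathbf x^*\|^2\le8\cdot2^{-k/T}\Big(\|\mathbf x^0-\mathbf x^*\|^2+\frac{\alpha^2}{\delta}\|\nabla f(\mathbf x^*)\|^2\Big),\tag{2}$$

*where, for an absolute constant $C$,*

$$T=\Big\lceil\frac C\theta\Big(\frac1\Lambda+\frac1{\alpha\mu}+\frac{\Lambda+\alpha L}{\gamma^2}\Big)\Big\rceil.\tag{3}$$

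We now turn to $\mathbb Z_N^d$. For a given tuning, let $\rho$ be the supremum of $\limsup_k\|\mathbf x^k-\mathbf x^*\|^{1/k}$ over all $m$, all $\mathbf x^0$ and all functions satisfying Assumption 1. Define

$$\tau(S)=\inf\Big\{\frac1{1-\rho}:\ \text{tunings with }\rho<1\Big\}.$$

**Theorem 2.** *Let $d=2$ and let $S$ be any set with $|S|\ge pn$. Alternatively, let $d\ge3$ and let $S$ contain a cube with at least $pn$ agents. Put $T_*=\kappa^{1/3}N^{4/3}$ and choose*

$$\beta=1,\qquad W_1=W_2=I-\frac{\mathcal L}{8d},\qquad \alpha=\frac1{3\max\{L,\mu T_*\}}.\tag{4}$$

*Under Assumption 1, both variants satisfy (2) with $T\lesssim\kappa+T_*$ and $\alpha^2/\delta\lesssim1/(\mu L)$.*

**Theorem 3.** *Let $d\ge2$ and $0<\varepsilon\le\frac12$. If $S$ is disjoint from the corridor $\{i:0<i_1<\varepsilon N\}$, then $\tau(S)\gtrsim\kappa+\kappa^{1/3}N^{4/3}$.*

The complement of this corridor has at least $(1-\varepsilon)n$ agents. Hence, on $\mathbb Z_N^2$ and for every fixed $p\in(0,1)$,

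$$\max_{|S|\ge pn}\tau(S)\asymp\kappa+\kappa^{1/3}N^{4/3}.$$

**Theorem 4.** *Let $d\ge1$ and $J\subset\mathbb Z_N$ with $|J|\ge pN$. If $S$ contains the cross $\{i:i_l\in J\text{ for some }l\}$, then $\tau(S)\asymp\kappa+\kappa^{1/2}N$. The upper bound is attained by (4) with $T_*=\kappa^{1/2}N$.*

*Remark 3.* For $d=1$, Theorem 4 covers every set of density $p$. Thus placement does not affect the order on a cycle, although it does on a grid.

*Remark 4.* The method of [13] needs only $\kappa^{1/2}N$ communication rounds per digit, up to a logarithmic factor, for every placement of density $p$. Theorem 3 therefore separates UGT from that method by a power of $N$. By Theorem 4, there is no such separation when all agents are informed and $\kappa\le N^2$.

All proofs are given in the appendix.

## IV. Quadratic Examples

The lower bounds come from the functions

$$f_i(x)=\tfrac12x^\top H_ix+\zeta_i^\top x,\qquad\sum_i\zeta_i=0,\tag{5}$$

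for which $x^*=0$. Write $H=\operatorname{diag}(H_i)$. Both examples have $m=2$.

*Example 1 (no informed agent).* Let

$$v_i=\big(\cos(2\pi i_1/N),\ \sin(2\pi i_1/N)\big)^\top,\qquad H_i=L(I-v_iv_i^\top).$$

Then $\nabla^2F=\frac L2I$. However, $v$ is a lowest nonconstant eigenvector of $\mathcal L$, and $Hv=0$. We show after Lemma 5 that every tuning needs $\Omega(N^2)$ iterations per digit. Strong convexity of $F$ alone therefore cannot give an order below $\delta^{-1}$.

*Example 2 (a twisted corridor).* Let $r=\lfloor\varepsilon N\rfloor$. For $0<t<1$, put

$$\vartheta(t)=\sqrt{12}\,\log\tan\frac{\pi t}2,\qquad \mathbf n(t)=(\cos\vartheta(t),\sin\vartheta(t))^\top,\qquad \Pi(t)=I-\mathbf n(t)\mathbf n(t)^\top.$$

Put $\Pi(t)=I$ for all other $t$, and take $H_i=L\,\Pi(i_1/r)$ for $0\le i_1<N$. This satisfies Assumption 1 for every $S$ in Theorem 3.

Each agent in the corridor has one flat direction, which rotates faster and faster towards the sides. A wave that follows this direction feels the potential $\vartheta'^2=12\pi^2/\sin^2\pi t$, which keeps it away from the informed agents. This is the Born–Huang potential of molecular physics. We use it to obtain the sharp power of $\kappa$.

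The proof of Theorem 3 uses only Example 2 and the Hessians $\mu I$ and $LI$. By taking their direct sum, the bound persists even when the tuning may depend on the Hessians.

## V. Conclusion

The gain from the modified term is governed by the location of the curvature. On planar periodic grids, the worst placement of a positive fraction of informed agents gives the exponent $2/3$ in the inverse spectral gap, and EXTRA and NIDS are optimal among all tunings. We have not treated arbitrary informed sets in dimension $d\ge3$. The lower bound does not cover directed or spatially varying weights.

## Appendix

We begin with seven lemmas. In the first two, Assumptions 1 and 2 hold and $\alpha\le1/(3L)$. Put $B=A^{1/2}$, $D=W^{1/2}$ and $U=D+\mathrm jB$, which is unitary. Define

$$e^k=\mathbf x^k-\mathbf x^*,\qquad u^k=\alpha(\nabla f(\mathbf x^k)-\nabla f(\mathbf x^*)),\qquad y^k=\mathbf g^k-u^k.$$

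Let $a^k=e^k$ for ATC and $a^k=We^k$ for CTA. With $B^\dagger$ the pseudoinverse, set

$$\psi^k=a^k+\mathrm jDB^\dagger y^k,\qquad\mathcal E_k=\|D^{-1}\psi^k\|^2,\qquad\mathcal D_k=\mathcal E_k-\mathcal E_{k+1}.$$

**Lemma 1.** *We have $\psi^{k+1}=DU(\psi^k-u^k)$ and*

$$\langle\psi^k,A\psi^k\rangle\le2\mathcal D_k,\qquad\|u^k\|^2\le\alpha L\,\mathcal D_k,\qquad\|a^k\|_S^2\lesssim\frac{\mathcal D_k}{\alpha\mu}.$$

*Proof.* In both variants,

$$a^{k+1}=W(a^k-u^k-y^k),\qquad y^{k+1}=Wy^k+A(a^k-u^k).$$

Since $y^0=\alpha\nabla f(\mathbf x^*)$ has zero average, so does every $y^k$. The recursion for $\psi^k$ follows, and it gives $\mathcal E_{k+1}=\|\psi^k-u^k\|^2$.

Drop the superscripts and let $K=W^{-1}-I$, so that $A\preceq K\preceq I$. Then

$$\mathcal D_k=\langle\psi,K\psi\rangle+2\langle a,u\rangle-\|u\|^2.$$

The difference $e-a$ is $0$ or $Ka$, so $\|e-a\|^2\le\langle\psi,K\psi\rangle$. Cocoercivity gives $\|u\|^2\le\alpha L\langle e,u\rangle$. By Young's inequality,

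$$\mathcal D_k\ge\tfrac12\langle\psi,K\psi\rangle+2\langle e,u\rangle-3\|u\|^2\ge\tfrac12\langle\psi,K\psi\rangle+\langle e,u\rangle.$$

The three bounds follow, using $\langle e,u\rangle\ge\alpha\mu\|e\|_S^2$ and $\|e-a\|^2\le2\mathcal D_k$ for the last. ∎

Let $P$ be the spectral projection of $A$ on $[0,\Lambda]$.

**Lemma 2.** *Let $S$ be $(\Lambda,\gamma,\theta)$-observing with $\gamma\le\sqrt\delta$. Let $(\varphi^k)_{k\in\mathbb Z}$ be a finitely supported sequence in the range of $P$ whose imaginary parts have zero average. Then*

$$\theta\sum_k\|\varphi^k\|^2\lesssim\sum_k\|\operatorname{Re}\varphi^k\|_S^2+\gamma^{-2}\sum_k\|\varphi^{k+1}-U\varphi^k\|^2.$$

*Proof.* Let $\hat a,\hat q$ be the Fourier transforms in $k$ of the real and imaginary parts, at a frequency $\omega\in[0,\pi]$. The transforms of $\varphi^{k+1}-U\varphi^k$ and of its conjugate are

$$w_\pm=(e^{\mathrm j\omega}-U^{\pm1})(\hat a\pm\mathrm j\hat q).$$

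Put $\sigma=(\|w_+\|+\|w_-\|)/\gamma$. The eigenvalues of $U$ are $e^{\mathrm j\phi}$, where $\phi\in[0,\pi/4]$ and $\sin\phi$ is an eigenvalue of $B$. They satisfy

$$|e^{\mathrm j\omega}-e^{-\mathrm j\phi}|\ge\max\{|e^{\mathrm j\omega}-e^{\mathrm j\phi}|,\ \sin\phi\}.\tag{6}$$

Let $P_\omega$ project onto the modes in the range of $P$ with $|e^{\mathrm j\omega}-e^{\mathrm j\phi}|\le\gamma/2$. By (6), $\|(I-P_\omega)\hat a\|\le\sigma$. The selected modes have $|\sin\phi-\sin\omega|\le\gamma/2$, so

$$\sqrt\theta\,\|P_\omega\hat a\|\le\|P_\omega\hat a\|_S\le\|\hat a\|_S+\sigma.$$

The vector $\hat q$ has zero average, and every nonconstant mode has $\sin\phi\ge\sqrt\delta\ge\gamma$. Applying (6) to $w_-$ therefore gives $\|\hat q\|\le\|\hat a\|+\sigma$. Since $\theta\le1$,

$$\theta(\|\hat a\|^2+\|\hat q\|^2)\lesssim\|\hat a\|_S^2+\sigma^2.$$

Integrate over $[0,\pi]$ and use Parseval's identity. This half interval suffices because $\hat a$ and $\hat q$ are transforms of real sequences. ∎

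**Lemma 3.** *In each of the following cases, a trigonometric polynomial $h$ on $\mathbb T^d$ satisfies $\int_\Omega|h|^2\ge\theta_0\int_{\mathbb T^d}|h|^2$, with $\theta_0>0$ depending only on $p$ and $d$.*

*(a) $d=1$, $\Omega$ is measurable with $|\Omega|\ge p$, and each nonzero integer is a difference of two frequencies of $h$ in at most two ways.*

*(b) $d=2$, $\Omega$ is measurable with $|\Omega|\ge p$, and all frequencies of $h$ have the same Euclidean norm.*

*(c) $d\ge3$, $\Omega$ contains a cube of volume $p$, and all frequencies of $h$ have the same Euclidean norm.*

*Proof.* Part (a) is Nazarov's uniform version of Zygmund's theorem on lacunary series [20, Ch. 3]. Part (c) is due to Connes [21]; see also [22, Sec. 1.2].

For (b), a nonzero vector is a difference of two points of a circle in at most two ways. Choose an integer $R$ so large that $\xi\mapsto\xi_1+R\xi_2$ is injective on the set of differences of frequencies. For each $t'$, the polynomial $t\mapsto h(t,Rt+t')$ then satisfies the frequency condition in (a) and has the same $L^2$ norm as $h$. The slice $\{t:(t,Rt+t')\in\Omega\}$ has measure at least $p/2$ for a set of $t'$ of measure at least $p/2$. Apply (a) to these slices and integrate. ∎

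**Lemma 4.** *Let $h\ne0$ be a trigonometric polynomial with frequencies $|\xi|\le R<N/2$. Put $v_i=h(i/N)$ and $\Omega=\bigcup_{i\in S}(i/N+[0,1/N)^d)$. Then*

$$\frac{\|v\|_S}{\|v\|}\ge\frac{\|h\|_{L^2(\Omega)}}{\|h\|_{L^2}}-\frac{2\pi\sqrt d\,R}N.$$

*Proof.* Let $h_0$ equal $v_i$ on the cell of $i$. The discrete Parseval identity gives $\|h_0\|_{L^2}=\|h\|_{L^2}$. It also shows that $\|h-h_0\|_{L^2}^2$ is the average over $t\in[0,1/N)^d$ of $\sum_\xi|\hat h(\xi)|^2|e^{2\pi\mathrm j\xi\cdot t}-1|^2$. This is at most $(2\pi\sqrt d\,R/N)^2\|h\|_{L^2}^2$. Now use the triangle inequality in $L^2(\Omega)$. ∎

For the quadratics (5), let $\rho_H$ be the worst asymptotic rate over $\mathbf x^0$ and $\zeta$, and put

$$Z(s)=s^2+\nu s\mathcal L+G(\mathcal L)+\alpha sM(\mathcal L)H.$$

**Lemma 5.** *Let a subspace $\mathcal X\subset\mathbb C^{nm}$ be invariant under $\mathcal L$ and $H$, with $M(\mathcal L)$ invertible on $\mathcal X$. If $s\ne0$ and $Z(s)$ is singular on $\mathcal X$, then $|1+s|\le\rho_H$.*

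*Proof.* Suppose that $z=1+s$ has $|z|>\rho_H$. Then $\hat{\mathbf x}=\sum_kz^{-k}\mathbf x^k$ converges. By (1) and the initialization,

$$Z(s)\hat{\mathbf x}=z\big[(z-W_2)\mathbf x^0-\alpha M(\mathcal L)\zeta\big].$$

Since $\mathcal L$ and $H$ are symmetric, $\mathcal X^\perp$ is also invariant. Hence some nonzero $v\in\mathcal X$ has $v^*Z(s)=0$.

Taking $\mathbf x^0=0$ and varying $\zeta$ shows that $M(\mathcal L)v\in\ker\mathcal L$, so $\mathcal Lv=0$. Taking $\zeta=0$ then gives $s\,v^*\mathbf x^0=0$ for all $\mathbf x^0$, a contradiction. ∎

Let $\lambda_1=4\sin^2(\pi/N)$. In Example 1, take $\mathcal X=\operatorname{span}(v)$ and $N$ large. The roots $s_1,s_2$ of $s^2+\nu\lambda_1s+G(\lambda_1)$ are nonzero, and $(1+s_1)(1+s_2)\ge1-\nu\lambda_1$. Thus $1-\rho_H\lesssim N^{-2}$, as claimed.

**Lemma 6.** *For every $S$, a tuning with $\Gamma:=1-\rho>0$ satisfies $\kappa\Gamma\le\alpha L\le2$. For large $N$, it also satisfies*

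$$b^2\le12,\qquad\kappa\Gamma^2\lesssim b^2N^{-2}+N^{-4}.$$

*In particular, $\tau(S)\gtrsim\kappa+\kappa^{1/2}N$.*

*Proof.* Apply Lemma 5 with $H=hI$, $h\in\{\mu,L\}$, on an eigenspace of $\mathcal L$ with eigenvalue $\lambda\le2$. There $1-c_1\lambda\ge\frac13$. Every nonzero root of

$$s^2+(\nu\lambda+\alpha hM(\lambda))s+G(\lambda)$$

therefore has $\Gamma\le|s|\le2$.

- For $\lambda=0$, this gives $\Gamma\le\alpha\mu$ and $\alpha L\le2$.
- For an eigenvalue $\lambda\in[1,2]$, the product of the roots gives $b^2/3\le G(\lambda)\le4$.
- For $\lambda=\lambda_1$ and $h=L$, both roots are nonzero and their sum has modulus at least $\alpha L/2$. Hence $G(\lambda_1)\ge\Gamma\alpha L/4\ge\kappa\Gamma^2/4$.

Finally, $G(\lambda_1)\lesssim b^2N^{-2}+N^{-4}$. For bounded $N$, the last claim follows from $\kappa\Gamma\le2$ alone. ∎

The next lemma concerns Example 2 and takes place in $(\mathbb C^2)^N$. Let $\Delta$ be the Laplacian of the cycle $\mathbb Z_N$, and let $\Pi=\operatorname{diag}(\Pi(i/r))$. Put $X(t)=\sin^4(\pi t)\,\mathbf n(t)$ on $(0,1)$ and $X(t)=0$ elsewhere. Let $x_\circ$ be the vector $(X(i/r))_i$ scaled to unit norm, and let $E_0=16\pi^2/r^2$.

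**Lemma 7.** *The following hold for large $r$.*

*(a) $\Pi x_\circ=0$ and $\|\Delta^2x_\circ\|\lesssim r^{-4}$. Moreover $(\Delta-E_0)x_\circ=w+O(r^{-4})$ in norm, where $\Pi w=w$ and $\|w\|\lesssim r^{-2}$.*

*(b) There is a constant $K_0\ge17\pi^2$ such that every $y\perp x_\circ$ satisfies*

$$\langle y,\min\{r^2\Delta,K_0\}y\rangle+K_0\|\Pi y\|^2\ge24\pi^2\|y\|^2.$$

*Here the minimum is applied to the eigenvalues.*

*Proof.* (a) Since $\vartheta'=\sqrt{12}\,\pi/\sin\pi t$, we have $X^{(l)}=O(\sin^{4-l}\pi t)$ for $l\le4$. Thus $X$ is $C^3$ on $\mathbb R$ with a Lipschitz third derivative. On $(0,1)$,

$$\mathbf n^\top X''=(\sin^4\pi t)''-\vartheta'^2\sin^4\pi t=-16\pi^2\sin^4\pi t.$$

Hence $X''+16\pi^2X$ is pointwise orthogonal to $\mathbf n$. Let $w$ consist of the samples of $-r^{-2}(X''+16\pi^2X)$, scaled in the same way as $x_\circ$. Taylor's formula gives the claims, because the unscaled samples of $X$ have norm $\asymp\sqrt r$ and all the vectors involved have $O(r)$ nonzero entries.

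(b) Otherwise there are violating unit vectors $y$ along a sequence with $r,K_0\to\infty$. Delete from $y$ its spectral component with $r^2\Delta>K_0$, whose squared norm is at most $24\pi^2/K_0$. The remainder $\tilde y$ satisfies

$$\|\tilde y\|\to1,\qquad r^2\langle\tilde y,\Delta\tilde y\rangle\le24\pi^2,\qquad\|\Pi\tilde y\|\to0,\qquad\langle x_\circ,\tilde y\rangle\to0.$$

Interpolate the values $\sqrt r\,\tilde y_i$ linearly at the points $i/r$, with period $N/r\ge2$. The interpolants are bounded in $H^1(-\frac12,\frac32)$. A subsequence converges, uniformly and weakly in $H^1$, to a function $Y$.

Passing to the limit in Riemann sums gives $\Pi(t)Y(t)=0$ almost everywhere. Thus $Y$ vanishes outside $(0,1)$ and equals $\phi\,\mathbf n$ inside. The scalar function $\phi$ has unit $L^2$ norm and is orthogonal to $\sin^4\pi t$. By weak lower semicontinuity,

$$\int_0^1\Big(|\phi'|^2+\frac{12\pi^2}{\sin^2\pi t}|\phi|^2\Big)dt=\int_0^1\|Y'\|^2dt\le24\pi^2.$$

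The left side is the form of the classical Pöschl–Teller operator. Its eigenvalues are $\pi^2(4+l)^2$, $l\ge0$, with the complete eigenfunctions $\sin^4(\pi t)\,C_l^{(4)}(\cos\pi t)$, where $C_l^{(4)}$ are the Gegenbauer polynomials. Since $\phi$ is orthogonal to the first eigenfunction, the form is at least $25\pi^2$. This is a contradiction. ∎

*Proof of Theorem 1.* Let $\chi_k=\sin(\pi k/T)$ and $\varphi^k=\chi_kP\psi^k$ for $0\le k\le T$, and let $\varphi^k=0$ otherwise. Since $0\preceq I-D\preceq A$, Lemma 1 gives

$$\|(I-P)\psi^k\|^2\le\frac{2\mathcal D_k}\Lambda,\qquad\|Pa^k\|_S^2\lesssim\Big(\frac1\Lambda+\frac1{\alpha\mu}\Big)\mathcal D_k,$$

$$\|P\psi^{k+1}-UP\psi^k\|^2\lesssim(\Lambda+\alpha L)\mathcal D_k.$$

We also have $\sum_k\mathcal D_k\le\mathcal E_0$, $\|\psi^k\|^2\le\mathcal E_0$ and $|\chi_{k+1}-\chi_k|\le\pi/T$. Therefore

$$\sum_k\|\varphi^{k+1}-U\varphi^k\|^2\lesssim(\Lambda+\alpha L+1/T)\mathcal E_0\lesssim(\Lambda+\alpha L)\mathcal E_0,$$

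where we used $T\ge1/\Lambda$. The energy is nonincreasing and $\|\psi^k\|^2\ge\mathcal E_k/2$. Lemma 2 and the bound on $(I-P)\psi^k$ now give

$$\frac T4\mathcal E_T\le\sum_{k=0}^T\chi_k^2\|\psi^k\|^2\lesssim\frac1\theta\Big(\frac1\Lambda+\frac1{\alpha\mu}+\frac{\Lambda+\alpha L}{\gamma^2}\Big)\mathcal E_0.$$

All constants here are absolute, so a large $C$ in (3) gives $\mathcal E_T\le\mathcal E_0/2$. The same argument applies from any starting time. Finally,

$$\|e^k\|^2\le2\mathcal E_k,\qquad\mathcal E_0\le2\|e^0\|^2+\alpha^2\|\nabla f(\mathbf x^*)\|^2/\delta,$$

which proves (2). ∎

*Proof of Theorem 2.* The eigenvalue of $A=\mathcal L/(8d)$ at an integer frequency $\xi\in(-N/2,N/2]^d$ is

$$\lambda_A(\xi)=\frac1{2d}\sum_l\sin^2\frac{\pi\xi_l}N=\frac{\pi^2|\xi|^2}{2dN^2}+O\Big(\frac{|\xi|^4}{N^4}\Big),\qquad\lambda_A(\xi)\ge\frac{2|\xi|^2}{dN^2}.\tag{7}$$

Since $\max\{\kappa,T_*\}\ge\kappa^{1/2}N$, we have $\alpha^2/\delta\lesssim1/(\mu L)$.

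Any set of density at least $p$ is $(\delta/2,\sqrt\delta,p)$-observing, because only constant vectors are tested. This gives $T\lesssim\kappa+T_*+N^2$, which suffices if $\kappa>N^2$ or $N$ is bounded.

Otherwise, take

$$\Lambda=1/T_*\in[N^{-2},N^{-4/3}],\qquad\gamma=\frac1{dN^2\sqrt\Lambda}\le\sqrt\delta.$$

Frequencies with $\lambda_A(\xi)\le\Lambda$ have $|\xi|\lesssim N^{1/3}$. If two of them lie in one window, then $|\lambda_A(\xi)-\lambda_A(\xi')|\le2\gamma\sqrt\Lambda$. By (7),

$$\big||\xi|^2-|\xi'|^2\big|\le4/\pi^2+O(N^{-2/3})<1.$$

All frequencies in a window thus have the same norm. By Lemmas 3 and 4, $S$ is observing with $\theta\gtrsim1$. Now $\alpha L=\kappa/(3T_*)$, so (3) gives

$$T\lesssim T_*+\kappa N^4/T_*^2=2T_*.\qquad∎$$

*Proof of Theorem 3.* Let $T_*=\kappa^{1/3}N^{4/3}$. By Lemma 6, it suffices to show that $\Gamma T_*$ is bounded. Suppose instead that $\Gamma T_*\to\infty$ along a sequence of problems and tunings.

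*Step 1: scales.* Lemma 6 gives $T_*/\kappa\to\infty$, so $\kappa=o(N^2)$ and $N\to\infty$. It also gives $b\lesssim1$ and $b^2N^{2/3}\to\infty$. Put

$$k_0=\lceil N/\sqrt{T_*}\rceil,\qquad\ell=4\sin^2(\pi k_0/N)\asymp1/T_*,\qquad V_0=\alpha L\sqrt\ell/b.$$

Then

$$\ell\to0,\qquad\ell r^2\to\infty,\qquad\ell/b^2\to0,\qquad br\to\infty,\qquad V_0r^2\gtrsim\kappa^{1/2}\Gamma T_*\to\infty.\tag{8}$$

Take $H$ from Example 2, and let $\mathcal X$ consist of the vectors $(y_{i_1}e^{2\pi\mathrm jk_0i_2/N})_i$. On $\mathcal X$ we have $\mathcal L=\ell+\Delta$ and $H=L\Pi$. Since $c_1\le\frac15$, the spectrum of $M(\mathcal L)$ on $\mathcal X$ lies in $[\frac16,1]$.

*Step 2: reduction.* Let $E$ range over the complex disc $|E-E_0|\le r^{-2}$. All estimates below are uniform on this disc. Put $\lambda=\ell+E$ and $\eta=c_1c_2/b^2-c_1$, so that

$$G(\lambda)=b^2\lambda(1+\eta\lambda),\qquad\eta\ge-\tfrac15,\qquad|\eta|\lesssim b^{-2}.$$

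One root of $s^2+\nu\lambda s+G(\lambda)$ is

$$s(E)=-\frac{\nu\lambda}2+\mathrm jb\sqrt\lambda\,\sqrt{1+\Big(\eta-\frac{\nu^2}{4b^2}\Big)\lambda}.$$

By (8), it is analytic and satisfies

$$s(E)=\mathrm jb\sqrt\ell\,(1+o(1)),\qquad|s'(E)|\lesssim b/\sqrt\ell,\qquad|1+s(E_0)|\ge1-O(\ell).\tag{9}$$

The last bound holds because $|1+s|^2=1-\nu\lambda+G(\lambda)$ at $E=E_0$.

Subtracting the equation for $s(E)$ from $Z(s(E))$ gives, on $\mathcal X$,

$$\mathcal T(E):=b^{-2}M(\mathcal L)^{-1}Z(s(E))=(\Delta-E)Q(\Delta)+V\Pi.$$

Here $V=\alpha Ls/b^2=\mathrm jV_0(1+o(1))$ and

$$Q(t)=\frac{1+\eta t+\eta(2\ell+E)+\nu s/b^2}{M(\ell+t)}.$$

Uniformly for $t\in[0,4]$, we have $Q(t)=Q_0(t)(1+o(1))$, where $Q_0(t)=(1+\eta t)/M(\ell+t)\ge\frac15$ is real. We also have $|Q(t)-Q(0)|\lesssim t/b^2$, and $Q_0(t)=1+o(1)$ for $t\lesssim r^{-2}$.

*Step 3: coercivity.* Write $\mathcal R z=\operatorname{Re}z+\operatorname{Im}z$. Then

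$$\mathcal R[(t-E)Q(t)]\ge Q_0(t)\big[(1-o(1))t-17\pi^2r^{-2}\big].$$

Eventually, the right side is at least $t-18\pi^2r^{-2}$ for $t\le10K_0r^{-2}$, and at least $K_0r^{-2}$ for larger $t$. Lemma 7(b) and $V_0r^2\to\infty$ give, for $y\perp x_\circ$,

$$\mathcal R\langle y,\mathcal Ty\rangle\ge\|y\|_*^2:=r^{-2}\|y\|^2+\tfrac12V_0\|\Pi y\|^2.\tag{10}$$

The compression of $\mathcal T$ to $x_\circ^\perp$ is therefore invertible. Hence there are a vector $y(E)\perp x_\circ$ and a scalar $\Sigma(E)$, both analytic, such that

$$\mathcal T(E)(x_\circ+y(E))=\Sigma(E)\,x_\circ.\tag{11}$$

*Step 4: an exact root.* By Lemma 7(a) and the bound on $Q(t)-Q(0)$,

$$\mathcal Tx_\circ=Q(0)\big[(E_0-E)x_\circ+w\big]+O(b^{-2}r^{-4}).$$

Put $\varrho=r^{-4}(V_0^{-1}+b^{-2})$, which is $o(r^{-2})$ by (8). Since $\Pi w=w$, every $y\perp x_\circ$ satisfies

$$|\langle y,\mathcal Tx_\circ\rangle|\lesssim\big(r^{-2}V_0^{-1/2}+b^{-2}r^{-3}\big)\|y\|_*\lesssim\sqrt\varrho\,\|y\|_*.\tag{12}$$

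Pairing (11) with $y(E)$ and using (10) and (12) gives $\|y(E)\|_*\lesssim\sqrt\varrho$. The matrix $\mathcal T$ equals its transpose and $x_\circ$ is real. Applying (12) to $\overline{y(E)}$ thus gives $|\langle x_\circ,\mathcal Ty(E)\rangle|\lesssim\varrho$. Since $w\perp x_\circ$, pairing (11) with $x_\circ$ yields

$$\Sigma(E)=(1+o(1))(E_0-E)+O(\varrho).$$

By Rouché's theorem, $\Sigma$ has a zero $E_1$ in the disc. The same estimate shows that $|E_1-E_0|\lesssim\varrho$. By (11), $Z(s(E_1))$ is singular on $\mathcal X$.

Lemma 5 and (9) now give

$$\Gamma\lesssim\ell+\frac{b\varrho}{\sqrt\ell}=\ell+\frac{b^2}{\alpha L\ell r^4}+\frac1{b\sqrt\ell\,r^4}.$$

Using $\alpha L\ge\kappa\Gamma$, $T_*^3=\kappa N^4$ and $\kappa\le N^2$, we obtain

$$\Gamma T_*\lesssim1+\frac1{\Gamma T_*}+\frac1{bN}.$$

The right side is bounded, a contradiction. ∎

*Proof of Theorem 4.* The lower bound is in Lemma 6. For the upper bound, we may assume as in Theorem 2 that $N$ is large and $\kappa\le N^2$. Take $\Lambda=1/T_*$ and $\gamma=1/(3dN)\le\sqrt\delta$. The relevant frequencies have $|\xi|\lesssim\sqrt N$.

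Let $l$ be a coordinate in which $|\xi_l|$ is largest. Let $\xi'$ be another relevant frequency that agrees with $\xi$ outside coordinate $l$ and has $|\xi'_l|\ne|\xi_l|$. Then $\sin(\pi|\xi_l|/N)$ and $\sin(\pi|\xi_l'|/N)$ differ by at least $1/N$. Factoring the difference of squares in (7) gives

$$\Big|\sqrt{\lambda_A(\xi)}-\sqrt{\lambda_A(\xi')}\Big|\ge\frac1{2\sqrt2\,dN}>\gamma.$$

So within a window containing $\xi$, the line through $\xi$ in direction $l$ carries only the frequencies with $l$-th coordinate $\pm\xi_l$.

Distinct lines in direction $l$ contribute orthogonally on the set $\{i:i_l\in J\}\subset S$. Apply Lemmas 3(a) and 4 to each line of the kind just described. This shows that $\|v\|_S^2$ controls the Fourier mass of $v$ at the frequencies whose $l$-th coordinate is largest in modulus. Summing over $l$ gives $\theta\gtrsim1$. Then (3) gives $T\lesssim T_*+\kappa N^2/T_*=2T_*$. ∎

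## References

[1] J. Li and H. Su, "Gradient tracking: A unified approach to smooth distributed optimization," arXiv:2202.09804, 2022.

[2] A. Nedić, A. Olshevsky, and W. Shi, "Achieving geometric convergence for distributed optimization over time-varying graphs," *SIAM J. Optim.*, vol. 27, 2017.

[3] W. Shi, Q. Ling, G. Wu, and W. Yin, "EXTRA: An exact first-order algorithm for decentralized consensus optimization," *SIAM J. Optim.*, vol. 25, 2015.

[4] K. Yuan, B. Ying, X. Zhao, and A. H. Sayed, "Exact diffusion for distributed optimization and learning," Parts I and II, *IEEE Trans. Signal Process.*, vol. 67, 2019.

[5] Z. Li, W. Shi, and M. Yan, "A decentralized proximal-gradient method with network independent step-sizes and separated convergence rates," *IEEE Trans. Signal Process.*, vol. 67, 2019.

[6] H. Li and Z. Lin, "Revisiting EXTRA for smooth distributed optimization," *SIAM J. Optim.*, vol. 30, 2020.

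[7] J. Xu, Y. Tian, Y. Sun, and G. Scutari, "Distributed algorithms for composite optimization: Unified framework and convergence analysis," *IEEE Trans. Signal Process.*, vol. 69, 2021.

[8] S. A. Alghunaim and K. Yuan, "A unified and refined convergence analysis for non-convex decentralized learning," *IEEE Trans. Signal Process.*, vol. 70, 2022.

[9] Q. Tian, L. Chai, and J. Xu, "Exact worst-case convergence rates of distributed gradient tracking methods," arXiv:2607.23601, 2026.

[10] S. Colla and J. M. Hendrickx, "Exploiting agent symmetries for performance analysis of distributed optimization methods," arXiv:2403.11724, 2024.

[11] G. França and J. Bento, "How is distributed ADMM affected by network topology?" arXiv:1710.00889, 2017.

[12] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," in *Proc. ICML*, 2017.

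[13] H. Ye, L. Luo, Z. Zhou, and T. Zhang, "Multi-consensus decentralized accelerated gradient descent," *J. Mach. Learn. Res.*, vol. 24, 2023.

[14] S.-Y. Tu and A. H. Sayed, "On the influence of informed agents on learning and adaptation over networks," *IEEE Trans. Signal Process.*, vol. 61, 2013.

[15] J. Rauch and M. Taylor, "Exponential decay of solutions to hyperbolic equations in bounded domains," *Indiana Univ. Math. J.*, vol. 24, 1974.

[16] N. Anantharaman and M. Léautaud, "Sharp polynomial decay rates for the damped wave equation on the torus," with an appendix by S. Nonnenmacher, *Anal. PDE*, vol. 7, 2014.

[17] A. Haraux, "Une remarque sur la stabilisation de certains systèmes du deuxième ordre en temps," *Portugal. Math.*, vol. 46, 1989.

[18] N. Burq and M. Zworski, "Geometric control in the presence of a black box," *J. Amer. Math. Soc.*, vol. 17, 2004.

[19] K. Ramdani, T. Takahashi, G. Tenenbaum, and M. Tucsnak, "A spectral approach for the exact observability of infinite-dimensional systems with skew-adjoint generator," *J. Funct. Anal.*, vol. 226, 2005.

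[20] F. L. Nazarov, "Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type," *St. Petersburg Math. J.*, vol. 5, 1994.

[21] B. Connes, "Sur les coefficients des séries trigonométriques convergentes sphériquement," *C. R. Acad. Sci. Paris Sér. A*, vol. 283, 1976.

[22] N. Burq, P. Germain, M. Sorella, and H. Zhu, "Trace and observability inequalities for Laplace eigenfunctions on the torus," arXiv:2507.16599, 2025.
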